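# Optimal Pareto Frontiers for Submodular Utility and Diameter Cost: A Dichotomy for Every Class of Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams, recommendations and seed sets are often required to have high submodular utility and small diameter. Vombatkere and Terzi showed that metric balls give a $(1,2)$-approximate Pareto frontier for this tradeoff in every metric. We determine, for every class of metrics, how far the factor 2 can be lowered while keeping nearly all of the utility.

One forbidden configuration decides the question: an *octahedron*, a collection of far pairs in which all other pairs are near. If octahedra with far-to-near ratio above $\alpha$ have bounded size, then a $(1,\alpha)$-approximate frontier can be computed in quasi-polynomial time. A $(1-\varepsilon,\alpha)$-approximate frontier can then be computed in polynomial time for utilities of bounded overlap. If their size is unbounded, even a $(3/4+\varepsilon,\alpha)$-approximate frontier requires exponentially many queries.

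The quasi-polynomial bound is tight, already in Euclidean space. There the query complexity of a $(1,\alpha)$-approximate frontier is $2^{\Theta(n)}$ for $\alpha<\sqrt2$, $n^{\Theta(\log n)}$ at $\alpha=\sqrt2$, and polynomial for $\alpha>\sqrt2$. The same transition occurs in every $\ell_p$ with $1<p<\infty$.

## 1 Introduction

Diameter is a standard measure of the cost of a selection. In team formation it is the worst communication distance between two experts [16]. In location-based recommendation it is the longest trip between two suggested venues. The utility in these applications is monotone and submodular, and the acceptable diameter is rarely known in advance.

Vombatkere and Terzi [22] therefore ask for an $(\alpha_1,\alpha_2)$-approximate Pareto frontier. This is a short list of solutions that matches every solution up to a factor $\alpha_1$ in utility and $\alpha_2$ in cost. Their central question is which pairs $(\alpha_1,\alpha_2)$ can be achieved efficiently. For diameter they obtain $(1,2)$ by evaluating all metric balls.

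In an arbitrary metric, any improvement on the factor 2 runs into the maximum clique problem. Applications, however, use particular metrics, such as feature vectors, skill sets and road networks. It is natural to ask what each of these permits, and whether each needs its own algorithm.

We answer this for all metrics at once in the regime where nearly all the utility must be kept. A single parameter determines the logarithm of the query complexity on every individual metric, up to a factor $O(\log^2 n)$. Consequently, every class of metrics has a sharp threshold for the cost factor. The same algorithms work for every class and read only the distance matrix.

Two further results show that this classification cannot be simplified. First, when no utility may be lost, adaptivity is essentially useless for *every* monotone cost function: it is nearly optimal to evaluate a list fixed in advance. Second, at the Euclidean threshold such lists encode the Clique versus Independent Set problem from communication complexity. This forces quasi-polynomial size.

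## 2 Related Work

**Diameter Constraints.** The $(1,2)$ guarantee is from [22]. In Euclidean space, core-sets for enclosing balls [5] give the factor $\sqrt2+\varepsilon$. Afshani and Hatami [2] obtain this factor for the utility $|S|$ and prove NP-hardness below $\sqrt{4/3}$. Fleischmann et al. [13] study the related gap for clustering, using antipodal basis vectors and Hadamard codes, as we do. Our lower bounds reach $\sqrt2$ for submodular utilities. They do not close the gaps in those two problems.

**Graphs with Few Cliques.** A graph with no large induced octahedron (the complement of a matching) has polynomially many maximal cliques [3, 6, 11]. This handles $\alpha_2=1$. For $\alpha_2>1$ there are pairs that are neither near nor far, and we show that the polynomial bound then fails.

A similar failure is known for the Sauer–Shelah lemma. Alon, Hanneke, Holzman and Moran [4] bound the disambiguations of a partial concept class by halving a count of shattered sets. They derive a nearly matching lower bound from Clique versus Independent Set. Our Lemma 1 adapts their potential argument to arbitrary graphs of far pairs, and their lower bound suggested our Proposition 4. We are not aware of a counterpart to the polynomial-time algorithm of Section 5.2.

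**Lower Bounds.** Proposition 3 uses the symmetric hiding technique of Mirrokni, Schapira and Vondrák [17]. Clique versus Independent Set was posed by Yannakakis [23]. Following Göös [14] and Balodis et al. [7], Pabbaraju [18] proved the optimal lower bound, which we use as a black box.

**Approximate Pareto Frontiers.** The general theory is due to Papadimitriou and Yannakakis [19]. It assumes a solver for the budgeted problem, and that solver is the object of our study.

## 3 Preliminaries

Let $V$ be a set of $n\ge2$ items with a metric $d$. Logarithms are base 2.

**Submodular Utilities.** A utility is a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$, accessed through value queries. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only strengthens our guarantees. Write $w(v)=f(\{v\})$ and $w(S)=\sum_{v\in S}w(v)$.

The utility has *overlap at most $\Delta$* if $w(S)\le\Delta f(S)$ for all $S$. Additive utilities have overlap 1. Skill coverage has overlap at most $\Delta$ when each skill is held by at most $\Delta$ experts. Curvature $\kappa<1$ gives overlap at most $1/(1-\kappa)$, and every utility has overlap at most $n$.

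**Cost Function.** Except in Theorem 3, the cost is $c(S)=\max_{u,v\in S}d(u,v)$, with $c(\emptyset)=0$. It takes at most $n^2$ values, which we call *budgets*.

**Pareto Frontiers.** A family $\mathcal P$ is an *$(\alpha_1,\alpha_2)$-approximate frontier* if every $K\subseteq V$ has some $S\in\mathcal P$ with
$$f(S)\ge\alpha_1f(K)\quad\text{and}\quad c(S)\le\alpha_2c(K).$$
This agrees with the definition in [22], since every set is weakly dominated by a Pareto-optimal one. Our algorithms keep one set per budget, so their frontiers have size at most $n^2$.

**Query Complexity.** Let $Q(\alpha_1,\alpha_2)$ be the least worst-case number of queries of a randomized algorithm that, for every $f$, returns such a frontier with probability at least $2/3$. The algorithm may be tailored to $V$ and $c$ and may compute without limit. Every set it outputs counts as a query. Running times count arithmetic operations and queries.

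**Covers.** An *$(\alpha,B)$-cover* is a family of sets of cost at most $\alpha B$ such that every set of cost at most $B$ lies inside one of them. Let $N(\alpha,B)$ be the smallest size of such a family. By monotonicity, the best member of a cover for each budget gives a $(1,\alpha)$-approximate frontier.

## 4 The Pareto–⟨f, Diameter⟩ Problem

### 4.1 Definitions and Main Results

Fix $\alpha\ge1$ and $B\ge0$. Two distinct points are *near* if their distance is at most $B$, and *far* if it exceeds $\alpha B$. A pair may be neither.

**Definition 1 (Octahedron).** An octahedron of *order* $j$ is a set of $j$ disjoint far pairs such that any two points from different pairs are near. The empty set is the octahedron of order 0. We write $t_\alpha(V)\ge1$ for the largest order of an octahedron in $V$, over all $B$.

**Theorem 1.** *Let $t=t_\alpha(V)$ and $0<\varepsilon\le1/4$.*

*(a) A $(1,\alpha)$-approximate frontier can be computed deterministically in time $n^{O(t\log n)}$.*

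*(b) For utilities of overlap at most $\Delta$, a $(1-\varepsilon,\alpha)$-approximate frontier can be computed with probability at least $2/3$ in time $n^{O(t\log(t\Delta/\varepsilon))}$.*

*(c) $Q(3/4+\varepsilon,\alpha)\ge\frac13e^{2\varepsilon^2t}$, even for utilities of overlap at most 2.*

Parts (a) and (c) give $\Omega(t)\le\log (3Q(1,\alpha))\le O(t\log^2n)$ on every metric. For classes of metrics they give a dichotomy.

**Corollary 1 (Dichotomy).** *Let $\mathcal M$ be a class of finite metrics closed under taking subspaces, and let $\alpha\ge1$. Exactly one of the following holds.*

1. *$t_\alpha$ is bounded on $\mathcal M$. Then $(1,\alpha)$-approximate frontiers are computable in time $n^{O(\log n)}$. For fixed $\Delta$ and $\varepsilon$, $(1-\varepsilon,\alpha)$-approximate frontiers are computable in randomized polynomial time.*
2. *$t_\alpha$ is unbounded on $\mathcal M$. Then for every even $n$, some $n$-point member needs $2^{\Omega(\varepsilon^2n)}$ queries for a $(3/4+\varepsilon,\alpha)$-approximate frontier, even with $\Delta=2$.*

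In the second case, the hard member is an octahedron of order $n/2$.

Define the *threshold* $\alpha^*(\mathcal M)$ as the infimum of the $\alpha$ for which the first case holds. The triangle inequality gives $t_2=1$, so $1\le\alpha^*\le2$.

**Theorem 2.** *Let $1<p<\infty$ and $\alpha_p=2^{\max(1/p,\,1-1/p)}$. Over $n$-point subsets of $\ell_p$, the worst case of $Q(1,\alpha)$ is*
$$2^{\Theta(n)}\ \text{ if }1\le\alpha<\alpha_p,\qquad n^{\Theta(\log n)}\ \text{ if }\alpha=\alpha_p,\qquad n^{O(1)}\ \text{ if }\alpha>\alpha_p.$$
*The middle lower bound holds for infinitely many $n$. Given coordinates for the points, the upper bounds also bound deterministic running time.*

**Theorem 3.** *For every monotone cost function $c:2^V\to\mathbb R_{\ge0}$,*
$$\frac1n\max_BN(\alpha,B)\ \le\ Q(1,\alpha)\ \le\ \sum_BN(\alpha,B),$$
*where $B$ ranges over the values of $c$.*

### 4.2 Real-World Instantiations

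Section 7 derives the following thresholds.

| Metric | Typical use | $\alpha^*$ |
|---|---|---|
| Arbitrary, $\ell_1$, $\ell_\infty$, Jaccard | skill sets | $2$ |
| Euclidean, unbounded dimension | feature vectors | $\sqrt2$ |
| $\ell_p$, unbounded dimension | feature vectors | $\alpha_p$ |
| Weighted graphs from a class excluding a minor | road networks | $1$ |
| Weighted graphs from any other class | social networks | $2$ |

In the last two rows, the edge weights are arbitrary positive numbers and the items are any subset of the vertices. The factor 2 of [22] is thus optimal for Jaccard distances, while it can be lowered to $1+\varepsilon$ on planar networks.

## 5 Computing Approximate Pareto Frontiers

Fix a budget $B$ and let $t=t_\alpha(V)$. For $U\subseteq V$, let $\Phi(U)$ be the number of octahedra in $U$, including the empty one. Then
$$1\le\Phi(U)\le\Bigl(1+\tbinom n2\Bigr)^t\le n^{2t}.$$
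The octahedra can be listed in time $n^{O(t)}$ by adding one pair at a time.

For $v\in U$, let $U_v$ be the set of points of $U\setminus\{v\}$ that are near $v$. Define
$$\pi_U(v)=\frac{\Phi(U_v)}{\Phi(U)}\in(0,1],\qquad \mathrm{Core}(U)=\{v\in U:\pi_U(v)>1/2\}.$$

**Lemma 1.** *$\mathrm{Core}(U)$ contains no far pair.*

*Proof.* Let $a,b\in U$ be far. Neither point belongs to $U_a\cup U_b$. Let $\mathcal A$ and $\mathcal B$ be the sets of octahedra in $U_a$ and $U_b$.

Adding the pair $\{a,b\}$ to a member of $\mathcal A\cap\mathcal B$ gives an octahedron in $U$ that lies outside $\mathcal A\cup\mathcal B$. This map is injective, so
$$\Phi(U)\ge|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|=\Phi(U_a)+\Phi(U_b).$$
Hence $\pi_U(a)+\pi_U(b)\le1$. ∎

Both algorithms maintain a *state* $(S,U)$ of disjoint sets, starting from $(\emptyset,V)$. Every point of $S$ is near every other point of $S\cup U$. By Lemma 1, $S\cup\mathrm{Core}(U)$ therefore has cost at most $\alpha B$.

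Let $c(K)\le B$. A state is *consistent with $K$* if $S\subseteq K\subseteq S\cup U$. For $v\in K\setminus S$, moving to $(S\cup\{v\},U_v)$ preserves consistency.

### 5.1 Algorithm for Arbitrary Utilities

> **Algorithm 1: Core-Cover$(S,U)$**
> 1. List $S\cup\mathrm{Core}(U)$.
> 2. For each $v\in U\setminus\mathrm{Core}(U)$, call Core-Cover$(S\cup\{v\},U_v)$.

**Proposition 1.** *Core-Cover$(\emptyset,V)$ lists an $(\alpha,B)$-cover with at most $n^{2t\log n+1}$ members, in time $n^{O(t\log n)}$.*

*Proof.* Each recursive call at least halves $\Phi$. So the depth is at most $2t\log n$, and each call has at most $n$ children.

Let $c(K)\le B$, and take a deepest call whose state is consistent with $K$. If $K\setminus S$ had a point outside $\mathrm{Core}(U)$, that point would give a deeper consistent call. Hence $K\subseteq S\cup\mathrm{Core}(U)$. ∎

Running over all budgets proves Theorem 1(a). The list does not depend on $f$, so further constraints can be handled by optimizing inside each listed set.

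### 5.2 A Polynomial-Time Algorithm for Bounded Overlap

Algorithm 1 pays a factor $n$ for each guess, even when the guess only halves $\Phi$. We now make the price of a guess polynomial in the progress it brings. The key fact is that if many points would bring little progress, then a valuable feasible set can be found directly.

**Lemma 2.** *In time $n^{O(t)}$ one can find a set $I(U)\subseteq U$ with no far pair such that*
$$w(I(U))\ge\frac{Z(U)}{t+1},\qquad\text{where } Z(U)=\sum_{v\in U}w(v)\pi_U(v).$$

*Proof.* For an octahedron $O$ in $U$, let $\Gamma(O)$ be the set of $v\in U$ such that $O$ lies in $U_v$. Let $m(O)$ be the number of far pairs in $\Gamma(O)$.

The graph of far pairs on $\Gamma(O)$ has maximum degree at most $m(O)$, so it can be colored greedily with $m(O)+1$ colors. Its heaviest color class has no far pair and has weight at least $w(\Gamma(O))/(m(O)+1)$. Let $I(U)$ be the heaviest of these classes over all $O$.

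Double counting gives
$$\sum_Ow(\Gamma(O))=\sum_{v\in U}w(v)\Phi(U_v)=Z(U)\Phi(U).$$
The far pairs in $\Gamma(O)$ are exactly the pairs that extend $O$ to a larger octahedron. An octahedron of order $j\le t$ arises from exactly $j$ such extensions, so $\sum_Om(O)\le t\,\Phi(U)$. Therefore
$$w(I(U))\ge\max_O\frac{w(\Gamma(O))}{m(O)+1}\ge\frac{\sum_Ow(\Gamma(O))}{\sum_O(m(O)+1)}\ge\frac{Z(U)}{t+1}.\qquad∎$$

> **Algorithm 2: Core-Sample$(S,U)$**
> 1. List $S\cup\mathrm{Core}(U)$ and $I(U)$.
> 2. If $w(U\setminus\mathrm{Core}(U))=0$, stop.
> 3. Draw $v\in U\setminus\mathrm{Core}(U)$ with probability proportional to $w(v)\pi_U(v)$.
> 4. Call Core-Sample$(S\cup\{v\},U_v)$.

Every listed set has cost at most $\alpha B$, and one run takes time $n^{O(t)}$.

**Proposition 2.** *Let $f$ have overlap at most $\Delta$, let $c(K)\le B$, and put $k=1+\lceil\log((t+1)\Delta/\varepsilon)\rceil$. From any state $(S,U)$ consistent with $K$, Core-Sample lists a set of utility at least $(1-\varepsilon)f(K)$ with probability at least $\Phi(U)^{-k}$.*

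*Proof.* We use induction on $\Phi(U)$. Let $R=K\setminus(S\cup\mathrm{Core}(U))$, a subset of $U\setminus\mathrm{Core}(U)$.

*Case 1: $w(R)\le\varepsilon f(K)$.* By monotonicity and subadditivity,
$$f(S\cup\mathrm{Core}(U))\ge f(K\setminus R)\ge f(K)-w(R)\ge(1-\varepsilon)f(K).$$
This includes the base case $\Phi(U)=1$, where $\mathrm{Core}(U)=U$ and $R$ is empty.

*Case 2: $Z(U)\ge(t+1)\Delta f(K)$.* Lemma 2 gives $f(I(U))\ge w(I(U))/\Delta\ge f(K)$.

*Case 3: neither holds.* Then $w(R)>0$, so the algorithm does not stop, and
$$\frac{w(R)}{Z(U)}\ge\frac{\varepsilon}{(t+1)\Delta}\ge2^{1-k}.$$
Each $v\in R$ is drawn with probability at least $w(v)\pi_U(v)/Z(U)$. It leads to a consistent state with $\Phi(U_v)=\pi_U(v)\Phi(U)$ and $\pi_U(v)\le1/2$. By induction, the success probability is at least
$$\sum_{v\in R}\frac{w(v)\pi_U(v)}{Z(U)}\bigl(\pi_U(v)\Phi(U)\bigr)^{-k}\ \ge\ \Phi(U)^{-k}\,2^{k-1}\frac{w(R)}{Z(U)}\ \ge\ \Phi(U)^{-k}.\qquad∎$$

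*Proof of Theorem 1(b).* For each budget $B$, run Core-Sample$(\emptyset,V)$ independently $n^{2tk}\lceil\ln(3n^2)\rceil$ times and keep the best listed set. Apply Proposition 2 to a set $K$ of maximum utility among those of cost at most $B$. The budget fails with probability at most $1/(3n^2)$. A union bound over the budgets completes the proof. ∎

## 6 Lower Bounds

### 6.1 Large Octahedra Are Hard

**Proposition 3 (Theorem 1(c)).** *If $V$ contains an octahedron of order $t$, then $Q(3/4+\varepsilon,\alpha)\ge\frac13e^{2\varepsilon^2t}$, even for overlap at most 2.*

*Proof.* Let $B$ be the scale of the octahedron. Form $K$ by choosing one point from each pair, uniformly and independently, and let $\bar K$ consist of the other $t$ points. Then $c(K)\le B$. For $S\subseteq V$, put
$$x=\frac{|S\cap K|}t,\quad y=\frac{|S\cap\bar K|}t,\quad u=\frac{x+y}2,\quad z=\frac{x-y}2.$$
With $h(z)=\max(|z|-\varepsilon,0)^2$, define
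$$f_0(S)=2u-u^2,\qquad f_K(S)=2u-u^2+h(z).$$
The function $f_0$ is a utility and does not depend on $K$.

*The function $f_K$ is a utility.* Its partial derivatives in $x$ and $y$ are $1-u\pm h'(z)/2$. They are nonnegative, because $|h'(z)|/2\le|z|\le1-u$. They are nonincreasing in both $x$ and $y$, because $h'$ is 2-Lipschitz. So $f_K$ is monotone and submodular.

*Its overlap is at most 2.* A point of the octahedron has value at most $1/t$, and other points have value 0. Thus $w(S)\le2u$, whereas $f_K(S)\ge u$. The same holds for $f_0$.

*A successful algorithm must distinguish $f_K$ from $f_0$.* We have $f_K(K)=1-\varepsilon+\varepsilon^2$, so $(3/4+\varepsilon)f_K(K)>3/4$. A set of cost at most $\alpha B$ has at most one point from each pair. It therefore has $u\le1/2$ and $f_0(S)\le3/4$. So success on $f_K$ requires querying a set on which $f_K\ne f_0$.

*This is unlikely.* For a fixed set $S$, the quantity $t(x-y)$ is a sum of at most $t$ independent uniform signs. By Hoeffding's inequality,
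$$\Pr[f_K(S)\ne f_0(S)]=\Pr[|z|>\varepsilon]\le2e^{-2\varepsilon^2t}.$$
Run a $q$-query algorithm on $f_0$ and on $f_K$ with the same random bits. The runs agree until a distinguishing query is made, and the queries of the first run are independent of $K$. Hence $2/3\le2qe^{-2\varepsilon^2t}$. ∎

The constant $3/4$ in Corollary 1 cannot be lowered. On an octahedron with distances 1 and 2, the only nontrivial constraint is to choose at most one point per pair. For that constraint, ratios arbitrarily close to $3/4$ are achievable in polynomial time [12].

Hardness also holds for explicit utilities whenever octahedra can be constructed efficiently. Let the pairs be the literals of a 3-CNF formula, and let $f$ count the covered clauses. By Håstad's theorem [15], finding a $(7/8+\varepsilon,\alpha)$-approximate frontier is NP-hard. This is skill coverage with three experts per skill.

### 6.2 Fixed Lists Are Nearly Optimal

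*Proof of Theorem 3.* For the upper bound, query a smallest cover for each budget.

For the lower bound, let $\mathcal D$ be any family closed under taking subsets, with $\emptyset\in\mathcal D$. Put
$$\rho(S)=2^{-|S|}\,\mathbf 1[S\in\mathcal D],\qquad f_{\mathcal D}=1-\rho.$$
Adding a new element to $S$ at least halves $\rho$. So its marginal gain lies in $[\rho(S)/2,\rho(S)]$. Its marginal gain at any $T\supsetneq S$ is at most $\rho(T)\le\rho(S)/2$. Hence $f_{\mathcal D}$ is monotone and submodular.

Fix $B$ and let $\mathcal D=\{S:c(S)\le\alpha B\}$. For a nonempty $K$ with $c(K)\le B$, let
$$\mathcal D_K=\{S\in\mathcal D:K\not\subseteq S\}.$$
Both families are closed under taking subsets. The utilities $f_{\mathcal D}$ and $f_{\mathcal D_K}$ differ exactly on the members of $\mathcal D$ that contain $K$.

Since $f_{\mathcal D_K}(K)=1$, a $(1,\alpha)$-approximate frontier for $f_{\mathcal D_K}$ contains a set of value 1 and cost at most $\alpha B$. Such a set is a member of $\mathcal D$ containing $K$. The runs on the two utilities agree until a set of this kind is queried. So the run on $f_{\mathcal D}$ queries one with probability at least $2/3$.

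Now run the algorithm $n$ times independently on $f_{\mathcal D}$, and collect the queried members of $\mathcal D$. A given $K$ lies in none of them with probability at most $3^{-n}$. There are at most $2^n$ sets $K$, so with positive probability the collection is a cover. Hence $N(\alpha,B)\le nQ(1,\alpha)$. If no nonempty set has cost at most $B$, then $N(\alpha,B)=1$ and the bound is trivial. ∎

## 7 Thresholds for Specific Metrics

### 7.1 The Spaces $\ell_p$

**Below the threshold.** For $1\le p\le\infty$ and any $m$, choose vectors $g_1,\dots,g_m$ of $\ell_p$-norm 1 as follows. For $p\ge2$, take standard basis vectors. For $p<2$, take normalized rows of a Hadamard matrix. In both cases, for $u\ne v$ and signs $\sigma,\tau$,
$$\|\sigma g_u-\tau g_v\|_p=2/\alpha_p.$$
Since $\|g_v-(-g_v)\|_p=2$, the pairs $\{g_v,-g_v\}$ form an octahedron for every $\alpha<\alpha_p$. Proposition 3 gives the first regime of Theorem 2, where $2^n$ queries trivially suffice. It also gives $\alpha^*=2$ for $\ell_1$, $\ell_\infty$ and arbitrary metrics.

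**At the threshold: upper bound.** We use the roundness inequality for $\ell_p$, which goes back to Enflo [10]. We include the standard interpolation proof.

**Lemma 3.** *Let $r=\min(p,p/(p-1))$. For all $a,b,a',b'\in\ell_p$,*
$$\|a-b\|^r+\|a'-b'\|^r\le\|a-a'\|^r+\|a'-b\|^r+\|b-b'\|^r+\|b'-a\|^r.$$

*Proof.* Consider the linear map
$$(x_1,x_2,x_3,x_4)\mapsto\tfrac12\,(x_1+x_2-x_3-x_4,\ -x_1+x_2+x_3-x_4).$$
Its rows are orthonormal, so it is a contraction from $\ell_2^4(\ell_2)$ to $\ell_2^2(\ell_2)$. Its absolute column sums are 1, so it is a contraction from $\ell_1^4(X)$ to $\ell_1^2(X)$ for $X=\ell_1$ and $X=\ell_\infty$. By Riesz–Thorin interpolation for mixed norms, it is a contraction from $\ell_r^4(\ell_p)$ to $\ell_r^2(\ell_p)$. Apply it to $(a-a',a'-b,b-b',b'-a)$, whose image is $(a-b,a'-b')$. ∎

An octahedron of order 2 would give $2(\alpha B)^r<4B^r$, that is, $\alpha<2^{1/r}=\alpha_p$. Hence $t_{\alpha_p}=1$ on every finite subset of $\ell_p$, and Theorem 1(a) gives time $n^{O(\log n)}$.

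Theorem 1(b) applies as well. In Euclidean space it gives a $(1-\varepsilon,\sqrt2)$-approximate frontier in time $n^{O(\log(\Delta/\varepsilon))}$, with no slack in the cost.

**At the threshold: lower bound.** A *separator* of a graph $G$ is a family of vertex sets with the following property. For every clique $C$ and every independent set $J$ disjoint from $C$, some member contains $C$ and avoids $J$. Let $\mathrm{sep}(G)$ be the smallest size of a separator. Its logarithm is the co-nondeterministic communication complexity of Clique versus Independent Set on $G$ [9, 23].

**Fact (Pabbaraju [18, Corollary 1.1]).** *For infinitely many $m$ there is an $m$-vertex graph $G$ with $\mathrm{sep}(G)\ge m^{\Omega(\log m)}$.*

We encode an arbitrary graph in a small perturbation of the octahedron above.

**Proposition 4.** *For every $1<p<\infty$ and every graph $G$ on $m\ge2$ vertices, there are $2m$ points in $\ell_p$ and a budget $B$ with $N(\alpha_p,B)\ge\mathrm{sep}(G)$.*

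*Proof.* The vectors $g_v$ are pairwise orthogonal for the standard inner product, and $\langle g_v,g_v\rangle=\gamma$ for a common $\gamma>0$.

Let $y$ be one of the vectors $2g_v$ or $\sigma g_u-\tau g_v$. All nonzero coordinates of $y$ have the same absolute value. Since $p>1$, the norm is differentiable at $y$, and its gradient is a positive multiple of $y$. So the derivative of $\eta\mapsto\|y+\eta y'\|_p$ at $0$ has the sign of $\langle y,y'\rangle$.

For distinct vertices $u,v$, set
$$(z^+_{uv},z^-_{uv})=\begin{cases}(1,\,2)&\text{if }uv\text{ is an edge},\\(-2,\,-1)&\text{otherwise.}\end{cases}$$
For small $\eta>0$, define the $2m$ distinct points
$$P_v^\sigma=\sigma g_v+\eta\sum_{x\ne v}z^\sigma_{vx}\,g_x,\qquad\sigma\in\{+,-\}.$$

For $u\ne v$, write $P_u^\sigma-P_v^\tau=y+\eta y'$ with $y=\sigma g_u-\tau g_v$. Orthogonality gives
$$\langle y,y'\rangle=-\gamma\,(\sigma z^\tau_{uv}+\tau z^\sigma_{uv}).$$
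The expression in parentheses is positive in three cases:

- If $\sigma\ne\tau$, it equals $z^-_{uv}-z^+_{uv}=1$.
- If $\sigma=\tau=+$ and $uv$ is an edge, it equals $2$.
- If $\sigma=\tau=-$ and $uv$ is not an edge, it equals $2$.

For sufficiently small $\eta$, every distance of these three kinds is therefore strictly below $2/\alpha_p$. Let $B$ be the largest of them.

Next, $P_v^+-P_v^-=2g_v+\eta y'$ with $\langle g_v,y'\rangle=0$. The norm of this vector is convex in $\eta$ and has derivative zero at $0$. So it is at least $2>\alpha_pB$, and each pair $\{P_v^+,P_v^-\}$ is far.

Take any $(\alpha_p,B)$-cover, and associate with each member $L$ the vertex set $W_L=\{v:P_v^+\in L\}$. Let $C$ be a clique and $J$ an independent set disjoint from $C$. By the three cases above, the set
$$\{P_v^+:v\in C\}\cup\{P_v^-:v\in J\}$$
has diameter at most $B$, so it lies in some member $L$. Then $C\subseteq W_L$. Since $L$ has no far pair, $W_L$ avoids $J$. The sets $W_L$ thus form a separator. ∎

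Proposition 4, the Fact and Theorem 3 give $Q(1,\alpha_p)\ge n^{\Omega(\log n)}$ for infinitely many $n=2m$. These instances have $t=1$, so the exponent $\log n$ in Theorem 1(a) is optimal.

**Above the threshold.** This regime follows from two known facts about a finite set $K\subset\ell_p$ of diameter at most $B$.

1. Some point of $\mathrm{conv}(K)$ is within $\alpha_pB/2$ of every point of $K$. This follows from the value $\min(2^{1/p},2^{1-1/p})$ of the normal structure coefficient of $L_p$ [21].
2. For every $\delta>0$ there is $k=k(p,\delta)$ such that each point of $\mathrm{conv}(K)$ is within $\delta B$ of an average of $k$ points of $K$, with repetitions allowed. This is Maurey's lemma [20].

Take $\delta=(\alpha-\alpha_p)/2$. The balls of radius $\alpha B/2$ around the at most $n^k$ averages of $k$ items then form an $(\alpha,B)$-cover. This completes the proof of Theorem 2. ∎

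### 7.2 Jaccard and Graph Metrics

**Jaccard distance.** Let $H_1,\dots,H_m\subseteq[k]$ be the positive supports of the nonconstant rows of a Sylvester–Hadamard matrix. Let $M$ be a set disjoint from $[k]$, and consider the pairs $\{M\cup H_i,\ M\cup([k]\setminus H_i)\}$.

The Jaccard distance within a pair is $k/(|M|+k)$. Between different pairs it is $(k/2)/(|M|+3k/4)$. The ratio tends to 2 as $|M|$ grows, so $\alpha^*=2$.

**Graph classes containing every minor.** Take a graph in the class with a $K_{2t}$ minor, and choose one item in each branch set. Give tiny weights to edges inside branch sets. Group the branch sets into $t$ pairs. For every two branch sets, give one connecting edge weight 2 if they are paired and weight 1 otherwise. Give all remaining edges huge weights. For any fixed $\alpha<2$, the items form an octahedron of order $t$, so $\alpha^*=2$.

**Graph classes excluding a minor.** An *$\varepsilon$-ladder* of width $\lambda>0$ is a sequence of pairs $(x_i,p_i)$ with $d(p_i,x_i)>(1+\varepsilon)\lambda$ for all $i$ and $d(p_j,x_i)\le\lambda$ for $j<i$. Bourneuf and Pilipczuk [8, Theorem 1.2] prove that ladders in weighted $K_h$-minor-free graphs have length at most some $\ell=\ell(h,\varepsilon)$. For $B>0$, an octahedron with $\alpha=1+\varepsilon$ is such a ladder. Hence $\alpha^*=1$.

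Here the branching method of Abbasi et al. [1] gives deterministic polynomial time for every utility. The budget $B=0$ is covered by singletons. For $B>0$, start from $U=V$ and list $U$ if $c(U)\le(1+\varepsilon)^2B$. Otherwise choose $a,b\in U$ with $d(a,b)>(1+\varepsilon)^2B$, and branch in two ways:

- Keep the points of $U$ within $(1+\varepsilon)B$ of $a$.
- For each $s\in U$ with $d(s,a)>(1+\varepsilon)B$, keep the points of $U$ within $B$ of $s$.

Every $K\subseteq U$ of cost at most $B$ survives in some branch. Along any path of the recursion, the pairs $(b,a)$ from steps of the first kind form a ladder of width $(1+\varepsilon)B$. The pairs $(a,s)$ from steps of the second kind form a ladder of width $B$. So the depth is at most $2\ell$, and we obtain a $(1,(1+\varepsilon)^2)$-approximate frontier in time $n^{O(\ell)}$.

## 8 Conclusion

For diameter cost, octahedra are the only source of exponential query complexity for frontiers that keep nearly all the utility. Every class of metrics has a sharp threshold for the cost factor. The dichotomy is polynomial versus exponential for utilities of bounded overlap, and quasi-polynomial versus exponential for arbitrary utilities. For exact utility, Euclidean space shows that the quasi-polynomial bound is necessary.

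Two questions remain open. The first is whether Theorem 1(b) holds without any dependence on the overlap. Our quasi-polynomial lower bound does not exclude this, because it concerns exact utility and uses values with about $n$ bits of precision. The second is which utility factors in $(0,3/4]$ are achievable below the threshold of a given class, and in particular below $\sqrt2$ in Euclidean space.
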